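# Least-Squares Neural Network (LSNN) Method for Linear Advection Equation: How Many Quadrature Nodes Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSNN method of Cai, Choi, and Liu replaces the least-squares integral by a quadrature rule and the directional derivative by a difference quotient of step $\rho$. We study how many nodes this requires. The model problem is the advection of a unit jump across $(0,1)^d$ by a Lipschitz field close to a constant, with stencils cut off at the inflow boundary. The ReLU networks are fully connected, with fixed depth $L\ge3$, hidden widths at least 6, and unrestricted weights. Errors are measured in $L^2$ after truncation at height 1.

Let $W$ be the number of parameters and $N$ the product of the hidden widths. For every rule with $M$ nodes, the discrete functional can vanish at a network whose squared error is at least $c\min\{1,W/(M\rho)\}$. Monte Carlo nodes match this bound, up to a logarithm and a consistency term $O(\rho)$. For the midpoint rule of mesh size $h$, the corresponding quantity is $\min\{1,Nh/\rho\}$, with no logarithm.

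Suppose that the widths and $\rho$ are fixed in advance, and that the networks approximate every solution to accuracy $\sqrt\varepsilon$ in the graph norm. Then, up to logarithms, all discrete minimizers can have error at most $\sqrt\varepsilon$ only if $M\gtrsim\varepsilon^{-(d+1)}$. The midpoint rule needs $M\gtrsim\varepsilon^{-d(d+1)}$. Both exponents are attained for $d=2,3$ with depth $d+1$.

## 1. Introduction

Let $\Omega=(0,1)^d$ with $d\ge2$. Write its points as $\mathbf x=(t,\mathbf y)$, and let $z$ be the last coordinate of $\mathbf y$. We study the advection problem

$$
u_{\boldsymbol\beta}=0\ \text{ in }\Omega,\qquad u=g:=\mathbf 1_{\{z>1/2\}}\ \text{ on }\Gamma_-=\{t=0\},\tag{1.1}
$$

where $u_{\boldsymbol\beta}=\boldsymbol\beta\cdot\nabla u$ and $\boldsymbol\beta=(1,\mathbf b)$. The field is called *admissible* if the maximum of $|\mathbf b|$ and the Lipschitz constant of $\mathbf b$ are at most $\kappa=1/20$, and if each $b_i$ vanishes on the faces $y_i=0$ and $y_i=1$. The solution is a step function whose interface consists of streamlines.

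The least-squares ReLU neural network (LSNN) method was introduced in [6]. Cai, Choi, and Liu [7] approximate such step functions to accuracy $O(\sqrt\varepsilon)$ in the graph norm, using a transition layer of width $\varepsilon$. They deduce the same accuracy for minimizers of the least-squares functional.

The functional minimized in practice is a different one. It uses $M$ quadrature nodes and a backward difference of length $\rho$ along $\boldsymbol\beta$. For its minimizers, [7, Lemma 4.8] gives a bound containing two quadrature errors that are not estimated. The computations in [7] use the midpoint rule of mesh size $h$ with $\rho\le h/4$, and Monte Carlo integration is regarded there as unsuitable for local features.

This paper determines how far that bound can be taken for (1.1), in two steps. First, we prove that every network $v$ of the given architecture satisfies

$$
\int_\Omega\min\{1,|u-v|^2\}\le C\big(\mathcal L_{\mathcal T}(v)+\rho+Q\big),\qquad
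Q=\begin{cases}\dfrac{W\log M}{M\rho}&\text{for Monte Carlo nodes,}\\[3mm] \dfrac{Nh}{\rho}&\text{for the midpoint rule}\end{cases}\tag{1.2}
$$

(see Theorem 4.3). Here $\mathcal L_{\mathcal T}$ is the discrete functional (3.2), $W$ is the number of parameters, and $N$ is the product of the hidden widths. The Monte Carlo bound holds with high probability for each admissible field.

Second, we construct networks with $\mathcal L_{\mathcal T}(v)=0$, hence global minimizers, which show that (1.2) is sharp. No choice of nodes and weights gains more than the logarithm over Monte Carlo, even if the exact solution is known (Theorem 5.1). The midpoint term has the correct order (Theorem 5.2). The term $\rho$ is needed for every rule once $W\ge C/\rho$ (Theorem 5.3). These statements assume fixed depth $L\ge3$ and hidden widths at least 6.

Now consider architectures that reach the target accuracy in the graph norm for all admissible fields. For $d=2,3$ and $L\ge d+1$, Theorems 4.5 and 5.5 give the following optimal worst-case orders of the truncated error, up to logarithms.

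| | best rule with $M$ nodes | midpoint rule, $M=h^{-d}$ |
|---|---|---|
| $d=2$ | $M^{-1/6}$ | $M^{-1/12}$ |
| $d=3$ | $M^{-1/8}$ | $M^{-1/24}$ |

In this sense a uniform grid of $M$ nodes is worth only about $M^{1/d}$ random nodes. The midpoint rule also obeys a reversed CFL condition: the stencil must span many more than $N$ cells. If $\rho\le h$, refining the grid does not force the minimizers to converge.

Overfitting of quadrature rules by networks was demonstrated in [12], and [9] gives physics-informed networks with vanishing loss and large error. The closest result known to us is that of Langer [10], who shows that minimizers of finite-difference losses are not unique for sufficiently wide networks. These works give no sharp relation between network size, step, and number of nodes. On the positive side, the estimates in [13] require discrete norm relations or Rademacher complexity bounds for the network class, and the rates for shocks in [8] assume exact integration. We know of no earlier matching upper and lower bounds for the fully discrete LSNN method. The standard tools that we borrow are credited where they appear.

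Section 2 collects facts about ReLU networks, and Section 3 describes the discrete method. Section 4 proves the error estimates. Section 5 constructs the test problems that yield the lower bounds.

## 2. ReLU NN functions

Let $\sigma(\xi)=\max\{0,\xi\}$ and fix a depth $L\ge3$. Constants $c,C>0$ depend only on $d$ and $L$. For $\mathbf n=(n_1,\dots,n_{L-1})$, let $\mathcal M(\mathbf n)$ be the set of functions $\mathbb R^d\to\mathbb R$ computed by fully connected ReLU networks with these hidden widths. We assume throughout that all $n_l\ge6$. With $n_0=d$ and $n_L=1$, put

$$
W=\sum_{l=1}^Ln_l(n_{l-1}+1),\qquad N=n_1\cdots n_{L-1}.
$$

There is an index $l$ with $1\le l\le L-2$ and

$$
cW\le n_ln_{l+1}\le N.\tag{2.1}
$$

One neuron suffices to pass a bounded quantity through a layer, after a constant is added to it.

The following counting bounds are standard; see [11] and [5].

**Proposition 2.1.**

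(a) *Let $v\in\mathcal M(\mathbf n)$. Every $k$-dimensional plane is covered by at most $CN^k$ closed convex sets on each of which $v$ is affine.*

(b) *Let $\Phi:\mathbb R\to\mathbb R$ be continuous and piecewise linear with two breakpoints. For $i=1,\dots,m$, fix points $\mathbf x_i,\mathbf x_i'$ and an affine function $A_i$ on $\mathbb R^4$. As $v\in\mathcal M(\mathbf n)$ and $\lambda\in\mathbb R^2$ vary, the numbers $A_i(\Phi(v(\mathbf x_i)),\Phi(v(\mathbf x_i')),\lambda)$ have at most $(2mW)^{CW}$ sign vectors.*

*Proof.* (a) Layer $l$ cuts each existing piece by at most $n_l$ hyperplanes, hence into at most $(n_l+1)^k$ pieces.

(b) By Warren's theorem [15], $m$ polynomials of degree at most $D$ in $k$ variables have at most $(CDm)^k$ sign vectors, zeros allowed. Once the signs of all earlier preactivations at the given points are fixed, the preactivations of the next layer are polynomials of degree at most $L$ in the parameters. Apply Warren's bound to each hidden layer in turn, then to the breakpoints of $\Phi$, and finally to the $A_i$. ∎

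Let $H$ be the Heaviside function with $H(0)=1/2$. We call

$$
V=c_0+\sum_{j=1}^qc_jH(\zeta_j)
$$

a *threshold function* if, for some $l\le L-2$, the $\zeta_j$ are affine functions of the outputs of layer $l$ of one network with widths $\mathbf n$, and $2q\le n_{l+1}$. Replace $H(\xi)$ by $\sigma(\xi/\eta+\frac12)-\sigma(\xi/\eta-\frac12)$ and pass the sum through the remaining layers. This gives $v_\eta\in\mathcal M(\mathbf n)$ such that

$$
\text{for each }\mathbf x\in\bar\Omega,\qquad v_\eta(\mathbf x)=V(\mathbf x)\ \text{ for all sufficiently small }\eta>0.\tag{2.2}
$$

A *staircase* with finite jump set $A$ is a function on $\mathbb R$ that is locally constant off $A$ and jumps by $\pm1$ at each point of $A$. In the next lemma, part (a) uses the sharing of knots familiar from memorization results [17]. Part (b) uses the sawtooth compositions of [11, 14].

**Lemma 2.2.** *Let $\zeta,\zeta'$ be affine functions on $\mathbb R^d$, and let $A_0\subset\mathbb R$ have $K_0\ge1$ points. There is a staircase $F$ with jump set $A\subset A_0$ on the ranges of $\zeta,\zeta'$ over $\bar\Omega$ such that, for every $a\in\mathbb R$,*

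$$
H(\zeta-a)+F(\zeta)-F(\zeta')
$$

*is a threshold function on $\bar\Omega$. One can take*

(a) *$|A|\ge c\min\{K_0,W\}$ for every $A_0$;*

(b) *$|A|\ge c\min\{K_0,N\}$ if $A_0$ is an arithmetic progression.*

*Proof.* (a) With $l$ from (2.1), put $p=\lfloor n_l/2\rfloor$ and $q=\lfloor(n_{l+1}-2)/4\rfloor$, so that $pq\ge cW$. Select $\min\{K_0,pq\}$ points of $A_0$. If necessary, add points beyond the ranges of $\zeta,\zeta'$ to obtain $pq$ points. Divide them into $p$ consecutive blocks $a_{m,1}<\dots<a_{m,q}$, and place one knot between adjacent blocks.

For $j\le q$, define a continuous function $f_j$ that is affine between knots. It equals $\xi-a_{1,j}$ up to the first knot, and its $m$th piece vanishes at $a_{m,j}$. Thus $f_j$ vanishes exactly at $a_{1,j},\dots,a_{p,j}$ and changes sign there. Hence $F=\sum_jH(f_j)$ is a staircase with the required jumps.

All the $f_j$ are affine combinations of the same $p$ neurons, one of which carries the argument. We therefore need $2p$ neurons in layer $l$ and $2q+1$ thresholds.

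(b) Let $T_p(\xi)=p\sigma(\xi)+2p\sum_{i=1}^{p-1}(-1)^i\sigma(\xi-i/p)$. This function maps each interval $[i/p,(i+1)/p]\subset[0,1]$ affinely onto $[0,1]$, and it maps $\mathbb R\setminus(0,1)$ into itself. With $T=T_{p_{L-2}}\circ\dots\circ T_{p_1}$, the function

$$
\sum_{j=1}^qH\big(T(\xi)-(j-\tfrac12)/q\big)
$$

is therefore a staircase with $K=p_1\cdots p_{L-2}\,q$ equally spaced jumps.

Two copies of it and the extra threshold fit into the architecture if $p_l\le(n_l-1)/2$ and $q\le(n_{L-1}-2)/4$. The largest resulting $K$ is at least $cN$. Lowering a factor greater than 1 by one at most halves $K$, so we can arrange $c\min\{K_0,N\}\le K\le K_0$. An affine change of $\xi$ puts the jumps on consecutive points of $A_0$. ∎

## 3. The LSNN method

We use the graph norm of [7] and a truncated error:

$$
|||v|||_{\boldsymbol\beta}^2=\|v\|_{L^2(\Omega)}^2+\|v_{\boldsymbol\beta}\|_{L^2(\Omega)}^2,\qquad \|v\|_*^2=\int_\Omega\min\{1,v^2\}.
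$$

A lower bound for $\|u-v\|_*$ is also a lower bound for the $L^2$ and graph-norm errors. An upper bound controls the $L^2$ error of $v$ clipped to $[0,1]$.

Let $0<\rho\le\rho_0$, where $\rho_0\le1/10$ is a small absolute constant. The *foot* of $\mathbf x\in\bar\Omega$ is

$$
S\mathbf x=\mathbf x-s(\mathbf x)\boldsymbol\beta(\mathbf x),\qquad s(\mathbf x)=\min\{\rho/|\boldsymbol\beta(\mathbf x)|,\ t\}.\tag{3.1}
$$

It lies in $\bar\Omega$, because $|b_i|\le\kappa\min\{y_i,1-y_i\}$. On the layer $\Omega_-=\{t|\boldsymbol\beta|\le\rho\}$ the stencil ends on $\Gamma_-$, as proposed in [7, Remark 3.5]. On $\Omega_+=\bar\Omega\setminus\Omega_-$ it has length $\rho$, and

$$
D_{\boldsymbol\beta}v=\frac{v-v\circ S}{s}
$$

is the discrete differential operator of [6, 7].

A *rule* consists of nodes $\mathbf x_1,\dots,\mathbf x_M\in\bar\Omega$ and weights $\omega_i>0$. The discrete functional is

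$$
\mathcal L_{\mathcal T}(v)=\sum_{\mathbf x_i\in\Omega_+}\omega_i\big(D_{\boldsymbol\beta}v(\mathbf x_i)\big)^2+\frac1\rho\sum_{\mathbf x_i\in\Omega_-}\omega_i\big(v(\mathbf x_i)-g(S\mathbf x_i)\big)^2.\tag{3.2}
$$

The *Monte Carlo rule* has $M\ge2$ independent uniform nodes. The *midpoint rule* uses the centres of the $M=h^{-d}$ cubes of side $h\le1/4$. Both have $\omega_i=1/M$. For these two rules, the factor $1/\rho$ gives the second sum the scaling of the boundary integral of $(v-g)^2$.

The lower bounds allow arbitrary weights and nodes on $\Gamma_-$. They therefore cover every other scaling of the shortened stencils, as well as boundary penalties.

**Lemma 3.1.** *Let $V$ be a threshold function with $V(\mathbf x_i)=V(S\mathbf x_i)$ for all $i$, and with $V=g$ at the feet that lie on $\Gamma_-$. Then there are $v\in\mathcal M(\mathbf n)$ with $\mathcal L_{\mathcal T}(v)=0$ and with $\|u-v\|_*$ arbitrarily close to $\|u-V\|_*$.*

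*Proof.* Apply (2.2) at the finitely many nodes and feet, and use dominated convergence. ∎

We also need some facts about the flow. Let $\psi(\mathbf x)+\frac12$ be the $z$-coordinate at which the streamline through $\mathbf x$ meets $\Gamma_-$, so that $u=\mathbf 1_{\{\psi>0\}}$. By Gronwall's inequality, the flow of $\mathbf y'=\mathbf b(t,\mathbf y)$ between any two times differs from the identity by a map with Lipschitz constant at most $e^\kappa-1<1/10$.

Hence $\psi$ is Lipschitz and increases in $z$ at a rate between $1/2$ and $2$. In particular, every slice $t=\text{const}$ of $\{|\psi|\le\eta\}$ has measure at most $4\eta$. The foot $S\mathbf x$ lies within $Cs^2$ of the point reached at time $t-s$ on the streamline through $\mathbf x$, so

$$
|\psi(\mathbf x)-\psi(S\mathbf x)|\le Cs(\mathbf x)^2.\tag{3.3}
$$

## 4. Error estimates

The integrand of (3.2) can have size $\rho^{-2}$ even for bounded $v$. Applying a quadrature estimate to it directly would lose a factor $1/\rho$, so we pass to a smaller integrand of Huber type.

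Let $\bar v$ be $v$ clipped to $[-1,2]$. Put $r=\bar v-\bar v\circ S$ on $\Omega_+$ and $r=\bar v-g\circ S$ on $\Omega_-$, and define

$$
G_v=\min\{r^2/\rho,\ |r|\}\ \text{ on }\Omega_+,\qquad G_v=r^2\ \text{ on }\Omega_-.
$$

Then $0\le G_v\le4$. Clipping does not increase differences, so

$$
\frac1\rho\sum_i\omega_iG_v(\mathbf x_i)\le\mathcal L_{\mathcal T}(v).\tag{4.1}
$$

**Lemma 4.1.** *For every admissible field and every continuous $v$,*

$$
\|u-v\|_*^2\le C\Big(\rho+\frac1\rho\int_\Omega G_v\Big).
$$

*Proof.* Each full step lowers $t$ by at least $\rho/2$. Hence there is a first $J=J(\mathbf x)\le2/\rho$ with $S^J\mathbf x\in\Omega_-$. Put $U(\mathbf x)=g(S^{J+1}\mathbf x)$. Summing (3.3) along the chain shows that $U=u$ wherever $|\psi|>C\rho$. Thus $\|U-u\|_{L^2}^2\le C\rho$.

With $r_j=r(S^j\mathbf x)$, we have $\bar v(\mathbf x)-U(\mathbf x)=\sum_{j=0}^Jr_j$. Split $\sum_{j<J}|r_j|=A+B$, where $A$ collects the terms that are at most $\rho$. Since $|\bar v-U|\le2$,

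$$
|\bar v-U|^2\le\big(A+\min\{2,B\}+|r_J|\big)^2\le3(A^2+2B+r_J^2)\le6\sum_{j=0}^JG_v(S^j\mathbf x).
$$

The last step applies the Cauchy–Schwarz inequality to $A$.

On $\Omega_+$ we have $S=\mathrm{id}-\rho\boldsymbol\beta/|\boldsymbol\beta|$, so $|S\mathbf x-S\mathbf x'|\ge(1-\kappa\rho)|\mathbf x-\mathbf x'|$. For $j\le2/\rho$, the map $S^j$ is therefore injective on $\{J\ge j\}$ and has a $C$-Lipschitz inverse. Consequently

$$
\int_{\{J\ge j\}}G_v\circ S^j\le C\int_\Omega G_v.
$$

Sum over $j$ and use $\min\{1,|u-v|\}\le|u-\bar v|$. ∎

The next lemma uses Vitushkin's method of counting grid cubes (see [16]).

**Lemma 4.2.** *If $v\in\mathcal M(\mathbf n)$ and $Nh\le1$, then the closed grid cubes $K$ of side $h$ satisfy $h^d\sum_K\operatorname{osc}_K\bar v\le CNh$.*

*Proof.* Fix $\lambda$ and let $I=\mathbf 1_{\{v>\lambda\}}$. We show that $I$ is nonconstant on at most $CNh^{1-d}$ cubes. Integration over $\lambda\in(-1,2)$ then gives the lemma.

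In each such cube choose a closed face of least dimension $k\ge1$ on which $I$ is nonconstant. The face may be the cube itself. By Proposition 2.1(a), each grid line contains at most $CN$ such faces with $k=1$.

If $k\ge2$, then $I$ is constant on the relative boundary of the face. Let $P$ be the plane of the face. The relative interior of the face then contains a whole connected component of $P\cap\{v>\lambda\}$ or of $P\cap\{v\le\lambda\}$. By Proposition 2.1(a), these two sets are unions of at most $CN^k$ convex sets. So $P$ contains at most $CN^k$ such faces.

There are at most $Ch^{k-d}$ grid planes of dimension $k$, and each face belongs to at most $2^d$ cubes. The total is at most $Ch^{-d}\sum_{k=1}^d(Nh)^k\le CNh^{1-d}$. ∎

**Theorem 4.3.** *Fix an admissible field.*

(a) *For the Monte Carlo rule, with probability at least $1-1/M$, every $v\in\mathcal M(\mathbf n)$ satisfies*

$$
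\|u-v\|_*^2\le C\Big(\mathcal L_{\mathcal T}(v)+\rho+\frac{W\log M}{M\rho}\Big).
$$

(b) *For the midpoint rule, every $v\in\mathcal M(\mathbf n)$ satisfies*

$$
\|u-v\|_*^2\le C\Big(\mathcal L_{\mathcal T}(v)+\rho+\frac{Nh}{\rho}\Big).
$$

*Proof.* Since $\|\cdot\|_*\le1$, we may assume $W\le M$ in (a) and $Nh\le1$ in (b). Let $\nu$ be the empirical measure of the nodes.

(a) We use Vapnik's relative deviation inequality [2]. If a class of sets cuts out at most $\Pi$ subsets of any $2M$ points, then, except with probability $4\Pi e^{-M\eta^2/4}$, all its members satisfy $|E|-\nu(E)\le\eta|E|^{1/2}$. This implies $|E|\le2\nu(E)+\eta^2$.

Apply it to the sets $\{G_v>\lambda\}$ with $\lambda\ge0$. Each has the form

$$
(\Omega_+\cap\{|r|>\lambda_1\})\cup(\Omega_-\cap\{|r|>\lambda_2\}).
$$

Proposition 2.1(b) gives $\log\Pi\le CW\log M$. So $\eta^2=CW\log M/M$ makes the exceptional probability at most $1/M$. Integration over $\lambda\in(0,4)$ yields, for all $v$,

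$$
\int_\Omega G_v\le2\int G_v\,d\nu+\frac{CW\log M}{M}.
$$

Now use (4.1) and Lemma 4.1.

(b) By (4.1) and Lemma 4.1, it suffices to prove $h^d\sum_K\operatorname{osc}_KG_v\le CNh$.

The Lipschitz functions $t|\boldsymbol\beta|$ and $z-tb_{d-1}$ increase at rate at least $1/2$ in $t$ and in $z$, respectively. Hence at most $Ch^{1-d}$ cubes meet $\{t|\boldsymbol\beta|=\rho\}$ or $\{z-tb_{d-1}=1/2\}$. These cubes contribute at most $Ch$.

On every other cube $K\subset\Omega_-$, the function $g\circ S$ is constant, so $\operatorname{osc}_KG_v\le4\operatorname{osc}_K\bar v$. On a cube $K\subset\Omega_+$,

$$
\operatorname{osc}_KG_v\le2\operatorname{osc}_K\bar v+2\operatorname{osc}_{S(K)}\bar v.
$$

Join two points of $S(K)$ by a segment. This bounds the last oscillation by the sum of $\operatorname{osc}_{K'}\bar v$ over the cubes $K'$ within distance $Ch$ of the foot of the centre of $K$. These feet are $h/2$-separated, so each $K'$ occurs at most $C$ times. Lemma 4.2 finishes the proof. ∎

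To obtain rates we need a network with small discrete loss. For $d=2$ we use a polygonal layer as in [7, Lemma 4.3]. For $d=3$ we use a corrugated layer whose valleys follow streamlines.

**Lemma 4.4.** *Let $d\in\{2,3\}$, $L\ge d+1$, and $\varepsilon=1/k$ with an integer $k\ge10$. There are widths with $W,N\le C\varepsilon^{1-d}$ such that, for each admissible field, some $v\in\mathcal M(\mathbf n)$ satisfies*

$$
0\le v\le1,\qquad v=u\ \text{ where }|\psi|>C\varepsilon,\qquad|\nabla v|\le C/\varepsilon,\qquad|v_{\boldsymbol\beta}|\le C\ \text{ a.e.}
$$

*Proof.* We take

$$
v=\varepsilon^{-1}\big(\sigma(z-\varphi)-\sigma(z-\varphi-\varepsilon)\big)
$$

for a suitable $\varphi$ independent of $z$. Narrow layers are padded to width 6, and any further layers have width 6.

For $d=2$, let $\varphi(t)$ be the piecewise linear interpolant of the interface at the times $j/k$. The first layer needs $k+1$ neurons. Since $\mathbf b$ is Lipschitz, $(z-\varphi)_{\boldsymbol\beta}=O(\varepsilon)$ where $0<z-\varphi<\varepsilon$.

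For $d=3$, write $\mathbf x=(t,y,z)$. For $m=0,\dots,k$, let $(Y_m(t),Z_m(t))$ be the piecewise linear interpolant, at the same times, of the streamline starting at $(y,z)=(m\varepsilon,\frac12)$. Then $Y_0=0$ and $Y_k=1$, and the Gronwall bound gives

$$
|(Y_{m+1}-Y_m-\varepsilon,\ Z_{m+1}-Z_m)|\le\varepsilon/10.
$$

Thus $p_m=\frac12(Y_m+Y_{m+1}+Z_{m+1}-Z_m)$ lies between $Y_m$ and $Y_{m+1}$. Put

$$
\varphi(t,y)=Z_0(t)+y-2\sum_{m=0}^{k-1}\sigma(y-p_m(t))+2\sum_{m=1}^{k-1}\sigma(y-Y_m(t)).
$$

All the functions of $t$ here share their knots, so two layers of widths $k+2$ and $2k$ compute $z-\varphi$. On each linear piece,

$$
z-\varphi=(z-Z_m)\pm(y-Y_m)\quad\text{for some }m\text{ with }|y-Y_m|\le2\varepsilon.
$$

Where $0<z-\varphi<\varepsilon$, the point $\mathbf x$ is within $C\varepsilon$ of the $m$th streamline at time $t$. There $\mathbf b(\mathbf x)-(Y_m',Z_m')=O(\varepsilon)$, so again $(z-\varphi)_{\boldsymbol\beta}=O(\varepsilon)$.

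In both cases $|\nabla\varphi|\le C$, and $|\psi|\le C\varepsilon$ on the graph of $\varphi$. Since $\psi$ increases in $z$ at a rate between $1/2$ and $2$, all four properties follow. ∎

**Theorem 4.5.** *Take $d$, $L$, $\varepsilon\le\rho_0$ and the widths as in Lemma 4.4, and let $\rho=\varepsilon$. Use either the Monte Carlo rule with $M=\lceil\varepsilon^{-(d+1)}\log(1/\varepsilon)\rceil$ or the midpoint rule with $h=\varepsilon^{d+1}$. Then, for each admissible field,*

$$
\inf_{\mathcal M(\mathbf n)}|||u-v|||_{\boldsymbol\beta}^2\le C\varepsilon,\qquad\inf_{\mathcal M(\mathbf n)}\mathcal L_{\mathcal T}\le C\varepsilon,
$$

*and every $v\in\mathcal M(\mathbf n)$ with $\mathcal L_{\mathcal T}(v)\le\inf\mathcal L_{\mathcal T}+\varepsilon$ satisfies $\|u-v\|_*^2\le C\varepsilon$. For the Monte Carlo rule this holds with probability at least $1-C\varepsilon$.*

*Proof.* Let $v$ be given by Lemma 4.4. The graph-norm bound is immediate.

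The function $v$ is $C$-Lipschitz along almost every streamline, hence along all of them by continuity. Comparing $S\mathbf x$ with the corresponding point of the streamline gives $|D_{\boldsymbol\beta}v|\le C(1+\rho/\varepsilon)\le C$. By (3.3), the residuals in (3.2) vanish outside a tube $E=\{|\psi|\le C\varepsilon\}$. Therefore

$$
\mathcal L_{\mathcal T}(v)\le C\nu(E)+\rho^{-1}\nu(E\cap\{t\le\rho\}).
$$

The two sets have volumes $O(\varepsilon)$ and $O(\varepsilon^2)$. For the midpoint rule their $\nu$-measures obey the same bounds, because $h\le\varepsilon$. For the Monte Carlo rule they do so by Chebyshev's inequality, except with probability $C/(M\varepsilon^2)\le C\varepsilon$.

Finally, $W\log M/(M\rho)\le C\varepsilon$ and $Nh/\rho\le C\varepsilon$ in the respective cases. Theorem 4.3 gives the last assertion. ∎

## 5. Test problems and lower bounds

Put $\chi(z)=\min\{1,4z,4(1-z)\}$, and let $\mathbf e_z$ be the unit vector in the $z$-direction. In Sections 5.1–5.3 we shift the main jump by a small $\delta>0$, so that it passes through no node or foot. Every sufficiently small $\delta$ will do, and the shift changes squared errors by at most $\delta$.

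The first two problems use the following observation. Let $0<\theta\le1/8$, and let $F$ be a staircase whose jump set $A\subset(0,2/3]$ is $\theta$-separated. Then $|F(z)-F(z-\theta t)|=1$ on the disjoint wedges $\{a<z<a+\theta t\}$, $a\in A$. Hence

$$
\|F(z)-F(z-\theta t)\|_*^2=|A|\theta/2.\tag{5.1}
$$

### 5.1. A problem with a flat interface

**Theorem 5.1.** *Let $\mathbf b=0$. For every rule with $M$ nodes there is $v\in\mathcal M(\mathbf n)$ with*

$$
\mathcal L_{\mathcal T}(v)=0\qquad\text{and}\qquad\|u-v\|_*^2\ge c\min\Big\{1,\frac{W}{M\rho}\Big\}.
$$

*Proof.* Put $\theta=\min\{1/8,\ 1/(4M\rho)\}$. Along each stencil, $z$ is constant and $z-\theta t$ ranges over a closed interval of length at most $\theta\rho$. The union $B$ of these intervals has measure at most $1/4$.

Let $A_0$ be a maximal $\theta$-separated subset of $(0,1/2)\setminus B$. Its $\theta$-neighbourhood covers that set, so $|A_0|\ge1/(8\theta)$. By Lemma 2.2(a), there is a staircase $F$ with jump set $A\subset A_0$ and $|A|\ge c\min\{1/\theta,W\}$ such that

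$$
V=H(z-\tfrac12-\delta)+F(z)-F(z-\theta t)
$$

is a threshold function. Each of its three terms takes equal values at the two ends of every stencil. At $t=0$ the last two terms cancel, so $V=g$ at the feet on $\Gamma_-$. Lemma 3.1 and (5.1) give the result. ∎

Multiplying $F$ by a large constant makes the untruncated $L^2$ error arbitrarily large. Thus the truncation in Theorem 4.3 cannot be removed.

### 5.2. A problem with an oblique interface

**Theorem 5.2.** *For each $h\le1/4$ and $\rho$ there is an admissible field with the following property. For the midpoint nodes, with any weights and any finite set of additional nodes on $\Gamma_-$, there is $v\in\mathcal M(\mathbf n)$ with*

$$
\mathcal L_{\mathcal T}(v)=0\qquad\text{and}\qquad\|u-v\|_*^2\ge c\min\Big\{1,\frac{Nh}{\rho}\Big\}.
$$

*Proof.* Put $\theta=\min\{\kappa/4,\ h/(4\rho)\}$ and $\mathbf b=\theta\chi(z)\mathbf e_z$. The interface is $z=\frac12+\theta t$.

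Let $\Delta=h\lceil\theta/h\rceil$. Since $h\le\theta/\kappa$, we have $\theta\le\Delta\le C\theta$. Starting from a multiple of $h$ in $(1/4,1/2]$, form the longest progression $A_0\subset(1/4,2/3]$ with difference $\Delta$. It has at least $1/(6\Delta)$ terms. Lemma 2.2(b) gives a staircase $F$ with jump set $A\subset A_0$ and $|A|\ge c\min\{1/\theta,N\}$ such that

$$
V=H(z-\theta t-\tfrac12-\delta)+F(z-\theta t)-F(z)
$$

is a threshold function.

For nodes with $z\in[1/4,3/4]$, the quantity $z-\theta t$ is the same at both ends of the stencil. For the other nodes it is below $1/4$ at both ends, or above $2/3$ at both ends. So the first two terms of $V$ agree at every node and its foot.

The same holds for $F(z)$. Indeed, the $z$-coordinate of a midpoint node has distance $h/2$ from $h\mathbb Z\supset A$, and it changes by at most $\theta\rho\le h/4$ along the stencil.

Finally, $V=g$ at the finitely many nodes and feet on $\Gamma_-$. Apply Lemma 3.1 and (5.1). ∎

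### 5.3. A problem with an oscillating interface

In the last example, the backward difference preserves a zigzag of amplitude $\rho$, while the true interface is almost flat.

**Theorem 5.3.** *For each $\rho\le\rho_0$ there is an admissible field with the following property. If $W\ge C/\rho$, then for every rule there is $v\in\mathcal M(\mathbf n)$ with*

$$
\mathcal L_{\mathcal T}(v)=0\qquad\text{and}\qquad\|u-v\|_*^2\ge c\rho.
$$

*Proof.* **The polygon.** Let $\alpha=\mu\rho$, where $\mu$ is a small absolute constant. For $j\ge0$ define

$$
P_{2j}=(j\rho,\,0),\qquad P_{2j+1}=\big(\tfrac\rho2+j\rho\cos\alpha,\ (j+1)\rho\sin\alpha\big).
$$

Let $t_e$ be the first coordinate of $P_e$, and stop at the first index $K$ with $t_K>1$. Then $K\le3/\rho$, and $|P_e-P_{e-2}|=\rho$ for $e\ge2$.

Let $P(t)=(t,\varphi(t))$ be the polygon through these points. Its edge $e$ lies over $[t_{e-1},t_e]$. The edges $e=2j+1$ and $e=2j+2$ have, respectively, the slopes

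$$
m_e=\pm\frac{(j+1)\sin\alpha}{\frac12\mp j(1-\cos\alpha)}.
$$

Since $j(1-\cos\alpha)\le C\mu^2\rho$, we have

$$
|m_e|\le C\mu\le\tfrac12,\qquad|m_e-m_{e-2}|\le C\alpha,\qquad|m_e|\ge c\mu\ \text{ if }t_{e-1}\ge\tfrac12.\tag{5.2}
$$

**The field.** For $t>\rho$, define $t'<t$ by $|P(t)-P(t')|=\rho$. For $t\le\rho$, put $t'=0$. Let $a(t)$ be the slope of the chord from $P(t')$ to $P(t)$, with $a(0)=m_1$.

All slopes are at most $1/2$ in modulus, so the length of a chord increases strictly with $t$ and decreases strictly with $t'$. Hence $t\mapsto t'$ is well defined and maps edge $e$ onto edge $e-2$ for $e\ge3$. Differentiating the length constraint gives

$$
\frac{dt'}{dt}=\frac{1+am_e}{1+am_{e-2}}=1+O(\alpha).
$$

The chord therefore has derivative $(1,m_e)-\frac{dt'}{dt}(1,m_{e-2})=O(\alpha)$. Its horizontal length is at least $\rho/2$, so $|a'|\le C\mu$. The same bound holds on the first two edges, where $a=\varphi(t)/t$ and the slopes are $O(\alpha)$. Since $a$ is continuous and $a(j\rho)=0$ for $j\ge1$, we also have $|a|\le C\mu\rho$.

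Thus $\mathbf b=a(t)\chi(z)\mathbf e_z$ is admissible for small $\mu$. Put $\zeta=z-\frac12-\varphi(t)$. If $z\in[1/4,3/4]$, the stencil at $\mathbf x$ is a translate of the chord, so $\zeta(S\mathbf x)=\zeta(\mathbf x)$. For other $z$, the sign of $\zeta$ is the same at both ends. Hence $U=\mathbf 1_{\{\zeta>0\}}$ satisfies $U=U\circ S$ everywhere and $U=g$ on $\Gamma_-$.

**The error.** The true interface is $z=\frac12+Y(t)$, where $Y'=a=O(\mu\rho)$. If $\rho_0$ is small, (5.2) shows that on each edge over $[1/2,1]$ the derivative of $\varphi-Y$ has constant sign and modulus at least $c\mu$. Each such edge contributes at least $c\rho^2$ to $\int|\varphi-Y|\,dt$, and there are at least $c/\rho$ of them. Therefore $\|U-u\|_*^2\ge c\rho$.

**A threshold formula.** The odd vertices lie on the line

$$
\ell(t)=\rho\sin\alpha+(t-\rho/2)\tan\alpha,
$$

which is positive for $t\ge0$. Choose a small $\delta$ such that $\zeta\notin(0,\delta]$ at all nodes and feet. Put

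$$
\hat z=z-\tfrac12-\delta,\qquad Z=\sigma(\hat z)-\sigma(\hat z-\ell(t))\in[0,\ell(t)].
$$

Let $\varphi_e$ be the affine extension of edge $e$. Add an edge $0$ over the single point $t=0$, with $\varphi_0(t)=-t$. Define $E_e=H(Z-\varphi_e)$ for even $e$, and $E_e=H(Z-\varphi_e)-1$ for odd $e$.

The rising edges are steeper than $\ell$, so each $\varphi_e$ lies outside $[0,\ell]$ except over its own edge. It follows that $E_e=0$ to the left of edge $e$, and $E_e=(-1)^e$ to its right. The sum $V=\sum_{e=0}^KE_e$ therefore equals

- $H(Z-\varphi(t))$ over the interior of any edge, where $0<\varphi<\ell$;
- $2H(Z)-1$ at $t=t_e$ for even $e$;
- $2H(Z-\ell(t))$ at $t=t_e$ for odd $e$.

In each case $V=\mathbf 1_{\{\hat z>\varphi\}}$ whenever $\hat z\ne\varphi$. Thus $V=U$ at all nodes and feet, and also outside a set of measure $\delta$.

**The size of the network.** Take $l$ from (2.1), and let $q\ge3$ be the largest odd integer with $2q\le n_{l+1}$. Group the edges by their residue $j\in\{0,\dots,q-1\}$ modulo $q$. Within a group, rising and falling edges alternate.

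Use as knots the midpoints of the edges $e\ge1$ with $e\equiv1,2,3\pmod q$. The gap between edges $e$ and $e+q$ contains at least two knots. Define a continuous piecewise linear function $\Psi_j$ that follows $\varphi_e$ over each edge $e$ of group $j$. In each gap it passes linearly from $\varphi_e$ to $\varphi_{e+q}$ between two of the knots. Beyond the first and last edges of the group it continues affinely.

In the interior of a gap, both lines lie above $\ell$ or both lie below $0$, so $\Psi_j$ does too. Consequently

$$
\sum_{e\equiv j}E_e=H(Z-\Psi_j)-\mathbf 1_{\{j\text{ odd}\}}.
$$

All the arguments $Z-\Psi_j$ are affine combinations of the same $3\lceil K/q\rceil+3$ neurons. These fit into layer $l$ if $K\le q(\lfloor n_l/3\rfloor-1)$, and the right side is at least $cW$. So $V$ is a threshold function when $W\ge C/\rho$. Lemma 3.1 completes the proof. ∎

### 5.4. The number of nodes

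It remains to bound the size of the networks from below. Comparing a packing number with a count of sign patterns is a standard method (see [1]). Here the packing comes from the fact that a good graph-norm approximation determines the velocity on the interface.

**Lemma 5.4.** *Let $\varepsilon>0$ be sufficiently small. If $\inf_{v\in\mathcal M(\mathbf n)}|||u-v|||_{\boldsymbol\beta}^2\le\varepsilon$ for every admissible field, then*

$$
W\ge c\,\varepsilon^{1-d}/\log(1/\varepsilon).
$$

*Proof.* Write $\mathbf x=(\mathbf x',z)$. Divide the cube of the variables $\mathbf x'$ into $K=k^{d-1}$ open cubes $Q_j$ of side $1/k$. For $\tau\in\{\pm1\}^K$, put

$$
a_\tau(\mathbf x')=\frac\kappa4\sum_j\tau_j\operatorname{dist}(\mathbf x',Q_j^c),\qquad\mathbf b=a_\tau\chi\,\mathbf e_z.
$$

This field is admissible, and its interface lies in $3/8<z<5/8$.

Choose $v_\tau$ with squared graph-norm error at most $2\varepsilon$, and let $w_\tau$ be $3v_\tau-1$ clipped to $[0,1]$. Both $w_\tau-u$ and $(w_\tau)_{\boldsymbol\beta}$ vanish almost everywhere outside $\{|v_\tau-u|>1/3\}$. That set has measure at most $18\varepsilon$. By the Cauchy–Schwarz inequality,

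$$
\|w_\tau-u\|_{L^1}+\|(w_\tau)_{\boldsymbol\beta}\|_{L^1}\le C\varepsilon.
$$

Fix a smooth function $\vartheta$ with values in $[0,1]$, supported in $(1/4,3/4)$ and equal to 1 on $[3/8,5/8]$. Put $A_\tau=\int w_\tau\vartheta\,dz$. Then

$$
\partial_tA_\tau=\int(w_\tau)_{\boldsymbol\beta}\,\vartheta\,dz+a_\tau\int w_\tau\vartheta'\,dz.
$$

Since $\int u\vartheta'\,dz=-1$, we obtain $\|\partial_tA_\tau+a_\tau\|_{L^1}\le C\varepsilon$.

By the Varshamov–Gilbert bound, there are at least $e^{K/8}$ sign vectors any two of which differ in at least $K/4$ places. For two of them, put $f=a_\tau-a_{\tau'}$. This function vanishes at $t=0$ and $t=1$, and it satisfies $|f|\le1/k$ and $|\partial_tf|\le1$. Integration by parts gives

$$
ck^{-2}\le\int f^2\le\frac{C\varepsilon}k+\int(A_\tau-A_{\tau'})\,\partial_tf\le\frac{C\varepsilon}k+\|w_\tau-w_{\tau'}\|_{L^1}.
$$

Take $k=\lfloor c_1/\varepsilon\rfloor$ with $c_1$ small. The selected functions $w_\tau$ are then $ck^{-2}$-separated in $L^1$.

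There are at most $4^K$ pairs of them. By a union bound, $m=\lceil CKk^2\rceil$ random points of $\Omega\times(0,1)$ distinguish all their subgraphs with positive probability. Proposition 2.1(b) gives $e^{K/8}\le(2mW)^{CW}$. Hence either $W\ge K$ or $K\le CW\log k$. ∎

**Theorem 5.5.** *Let $d\ge2$ and $L\ge3$, and let $\varepsilon$ be sufficiently small. Fix widths $n_l\ge6$ and a step $\rho\le\rho_0$. Suppose that for every admissible field*

(A) *$\inf_{v\in\mathcal M(\mathbf n)}|||u-v|||_{\boldsymbol\beta}^2\le\varepsilon$, and*

(B) *there is a rule with at most $M$ nodes, which may depend on the field, for which every global minimizer $v$ of $\mathcal L_{\mathcal T}$ satisfies $\|u-v\|_*^2\le\varepsilon$.*

*Then*

$$
M\ge\frac{c\,\varepsilon^{-(d+1)}}{\log^2(1/\varepsilon)}.
$$

*If the rule in* (B) *is the midpoint rule with one mesh size $h$ for all fields, then*

$$
h^{-d}\ge\frac{c\,\varepsilon^{-d(d+1)}}{\log^{2d}(1/\varepsilon)}.
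$$

*Proof.* Lemma 5.4 gives $W\ge c\varepsilon^{1-d}/\log(1/\varepsilon)$. By Theorem 5.3 and (B), either $\rho<C/W$ or $\rho\le C\varepsilon$. In both cases $\rho\le C\varepsilon\log(1/\varepsilon)$.

Since $\varepsilon$ is small, Theorem 5.1 gives $M\ge cW/(\rho\varepsilon)$. For the midpoint rule, Theorem 5.2 and (2.1) give

$$
1/h\ge cN/(\rho\varepsilon)\ge cW/(\rho\varepsilon).
$$

Substituting the bounds on $W$ and $\rho$ proves both claims. ∎

*Remark 5.6.* Condition (A) is the approximation property from which [7, Theorem 4.4] derives accuracy $\sqrt\varepsilon$. Condition (B) asks that discretization preserve this accuracy, in a weaker measure of error. By Theorem 4.5, both exponents in Theorem 5.5 are attained for $d=2,3$ and $L\ge d+1$. For the other pairs $(d,L)$, the lower bounds and Theorem 4.3 hold, but we have not constructed approximating networks of matching size.

*Remark 5.7.* If $\rho\le h/4$, as in the computations of [7], no midpoint stencil is shortened. Theorem 5.2 then applies to the penalized functional of that paper and gives global minimizers with error bounded below independently of $h$. This does not contradict those computations, because an optimizer need not find these minimizers. It shows that a convergence proof in that regime must use more than minimality. Possible sources of such information are weight bounds, the optimizer's dynamics, or integration that adapts to the trial network, as in [3, 4]. Our lower bounds do not cover these.

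## References

1. E. M. Achour, A. Foucault, S. Gerchinovitz, and F. Malgouyres, *A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks*, arXiv:2206.04360.
2. M. Anthony and J. Shawe-Taylor, *A result of Vapnik with applications*, Discrete Appl. Math., 47 (1993), pp. 207–217.
3. S. Badia and K. Nori, *Adaptive anisotropic composite quadratures for residual minimisation in neural PDE approximations*, arXiv:2605.00308.
4. S. Baharlouei, I. Brevis, R. Menezes, D. Pardo, and K. G. van der Zee, *Exact integration of ReLU-type neural networks for solving PDEs*, arXiv:2611.34085.
5. P. L. Bartlett, V. Maiorov, and R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput., 10 (1998), pp. 2159–2173.
6. Z. Cai, J. Chen, and M. Liu, *Least-squares ReLU neural network (LSNN) method for linear advection-reaction equation*, J. Comput. Phys., 443 (2021), 110514.
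7. Z. Cai, J. Choi, and M. Liu, *Least-squares neural network (LSNN) method for linear advection-reaction equation: Discontinuity interface*, arXiv:2301.06156.
8. J. Cao, B. Li, and H. Li, *A neural network method for scalar conservation laws with convergence rates for shock waves*, arXiv:2604.27458.
9. N. Doumèche, G. Biau, and C. Boyer, *On the convergence of PINNs*, Bernoulli, 31 (2025).
10. A. Langer, *The ill-posed foundations of physics-informed neural networks and their finite-difference variants*, arXiv:2601.07017.
11. G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio, *On the number of linear regions of deep neural networks*, NeurIPS, 2014.
12. J. A. Rivera, J. M. Taylor, Á. J. Omella, and D. Pardo, *On quadrature rules for solving partial differential equations using neural networks*, Comput. Methods Appl. Mech. Engrg., 393 (2022), 114710.
13. Y. Shin, Z. Zhang, and G. E. Karniadakis, *Error estimates of residual minimization using neural networks for linear PDEs*, arXiv:2010.08019.
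14. M. Telgarsky, *Benefits of depth in neural networks*, COLT, 2016.
15. H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968), pp. 167–178.
16. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
17. C. Yun, S. Sra, and A. Jadbabaie, *Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity*, NeurIPS, 2019.
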